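# A SQUARE-ROOT TRADE-OFF BETWEEN ROUTING TIME AND SWITCH MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srinivasan and Teo showed how to route packets in any network within a constant factor of the optimal time, using a queue of constant size at every edge. A switch of degree $\Delta$ then needs room for $O(\Delta)$ waiting packets. We determine the cost of giving it room for only $B\le\Delta$. There are directed leveled networks in which this increases the optimal routing time by a factor of $\Omega(\sqrt{\Delta/B})$, however the paths are chosen. In leveled networks it is also NP-hard to approximate the best time attainable with memory $B$ to within $(\Delta/B)^{1/2-\epsilon}$. We give randomized polynomial-time algorithms that lose a factor of $O(\sqrt{\Delta/B})$ in leveled networks for every $B\ge1$, and $O(\sqrt{\Delta/B}+\log n)$ in arbitrary networks when $B\ge\log_2 n$, where $n$ is the size of the instance. For undirected networks with routing along simple paths, we prove the first lower bound up to a factor of $O(\sqrt{\log(\Delta/B)})$.

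**Key words.** packet routing, bounded buffers, lower bounds, hardness of approximation, Lovász local lemma, reversible dynamics

**AMS subject classifications.** 68Q17, 68W25, 68M20

## 1. Introduction.

A bicriteria algorithm that is good in both of its criteria invites the question of whether one guarantee can be strengthened at no cost to the other. We study this question for the packet routing theorem of Srinivasan and Teo [18], whose global criterion is the routing time and whose local criterion is the storage needed inside the network. We show that their storage bound is optimal in order of magnitude, even if a switch pools the storage of all its links. We also find the rate at which the routing time deteriorates as storage is taken away.

### 1.1. Routing with bounded switch memory.

The problem is as follows.

DEFINITION 1.1. *An instance consists of a directed or undirected network of maximum degree at most $\Delta$, and $K$ packets, each with a source and a destination. A* schedule *gives each packet a simple path from its source to its destination, and strictly increasing steps in which it crosses the edges of this path. At most one packet crosses an edge in any step. The* length *of the schedule is its last step.*

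*A packet* waits *at node $v$ in step $\tau$ if it crosses an edge into $v$ before step $\tau$ and an edge out of $v$ after step $\tau$. A schedule has* memory $B$ *if at most $B$ packets wait at any node in any step. Let $OPT_B$ be the least length of such a schedule, and let $OPT=OPT_\infty$.*

Thus a packet uses no memory before it starts, after it arrives, or when it is forwarded immediately. This is the convention used for direct routing [4] and for node buffers on line networks [8]. Degrees count both incoming and outgoing edges. A directed network is *leveled* if its nodes have integer levels and each edge goes from some level to the next; butterflies and other multistage networks are examples. Let $n$ be the largest of the numbers of nodes, edges, and packets. We write $\lg$ for $\log_2$ and $[k]$ for $\{1,\dots,k\}$.

The *congestion* $C$ of a set of paths is the largest number of them through one edge, and the *dilation* $D$ is the largest length of a path. Leighton, Maggs, and Rao [14] showed that given paths can be scheduled in $O(C+D)$ steps with constant-size edge queues. Srinivasan and Teo [18] showed how to find paths with $C+D=O(OPT)$, and so obtained length $O(OPT)$ with memory $O(\Delta)$. Scheideler [17] reduced the edge queues to size two, and Rothvoß [16] gave a simpler proof of the scheduling theorem. In all of these results the memory bound for a switch is proportional to its degree.

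The closest earlier lower bounds are those of Busch, Magdon-Ismail, Mavronicolas, and Spirakis [4], who studied $B=0$ with *prescribed* paths. They proved hardness by a reduction from coloring, and exhibited instances in which fast schedules must buffer many packets in total. These results leave open whether a free choice of paths, together with a little memory at every node, restores a constant factor.

### 1.2. Results and methods.

Throughout, $B$ is an integer with $1\le B\le\Delta$, except in the symbol $OPT_0$. We prove the following.

(a) For all $\Delta\ge3B$ there is a leveled instance with $n\le\Delta^6$ and $OPT_B=\Omega(\sqrt{\Delta/B})\cdot OPT$. Hence the time guarantee of [18] requires memory $\Omega(\Delta)$, regardless of computational resources.

(b) For each fixed $\epsilon>0$, approximating $OPT_B$ in leveled networks to within $(\Delta/B)^{1/2-\epsilon}$ is NP-hard. Here $\Delta$ grows with the instance, and $B$ may be a constant or a fixed power of $\Delta$.

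(c) In every leveled network, we can find a schedule of memory $B$ and length $O(\sqrt{\Delta/B})\cdot OPT$ in expected polynomial time.

(d) In every network, if $B\ge\lg n$, we can do the same with length $O(\sqrt{\Delta/B}+\log n)\cdot OPT$.

So the worst-case loss is $\Theta(\sqrt{\Delta/B})$ for leveled networks, and $1/2$ is also the best exponent for an approximation algorithm. By (d), arbitrary networks are no worse when $\lg n\le B\le\Delta/\lg^2n$.

The square root has a simple explanation. Suppose traffic is thinned until each edge is busy in a fraction $\rho$ of the steps. A packet needs to wait only when it meets another one, so a switch should see about $\Delta\rho^2$ waiting packets per step. The lower bounds must show that no choice of paths avoids these meetings. The algorithms must resolve the meetings without the final step of [14], which slows the schedule by a constant factor and thereby makes every packet wait at every node.

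Section 2 proves (a) and (b), and section 2.4 gives a version of (a) for undirected networks. Section 3 proves (c) and (d). Borrowed ideas are credited where they are used.

## 2. Lower bounds on the routing time.

THEOREM 2.1. *For all integers $B\ge1$ and $\Delta\ge3B$, there is a leveled instance with maximum degree at most $\Delta$ and $n\le\Delta^6$ such that*
$$OPT_B\ \ge\ \tfrac1{210}\sqrt{\Delta/B}\cdot OPT.$$

THEOREM 2.2. *Fix $0<\epsilon<1/2$ and $B\ge1$. Given a leveled instance with degree bound $\Delta$ and a number $T$, it is NP-hard to distinguish between*
$$OPT_0\le T\qquad\text{and}\qquad OPT_B>(\Delta/B)^{1/2-\epsilon}\,T.$$
*The same holds with $B=\Theta(\Delta^\gamma)$, for any fixed rational $\gamma\in(0,1)$.*

Both theorems come from one construction. In section 2.1 we build a network of degree three in which few packets can travel simultaneously without waiting. In section 2.2 we overlay many copies of it, so that they share memory but offer each other no new routes.

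### 2.1. A network of crossing wires.

Let $H$ be a graph on $[k]$. For each $a\in[k]$, take a directed path with $4k$ edges from a source $s_a$ to a sink $t_a$, and call it *wire $a$*. For every edge $ab$ of $H$, *glue* edge number $2(a+b)$ of wire $a$ to edge number $2(a+b)$ of wire $b$, identifying their tails and identifying their heads. The resulting network $R(H)$ is leveled, with the sources at level $0$. It has maximum degree at most three and at most $5k^2$ nodes. For complete $H$, it is a leveled form of the grid of Garg, Vazirani, and Yannakakis [11].

We picture $R(H)$ on the triangular array of *cells* $(x,y)$, $1\le y\le x\le k$. The row index $x$ increases downward and the column index $y$ increases to the right. For $b\in[k]$, edge number $2(a+b)$ of wire $a$ is drawn in cell $(\max\{a,b\},\min\{a,b\})$. Thus wire $a$ runs right along row $a$ to the diagonal, and then down column $a$.

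A path from $s_a$ to $t_b$ enters cell $(a,1)$ from the left, moves right and down, and leaves cell $(k,b)$ at the bottom. It can turn only in glued or diagonal cells. Two edge-disjoint paths can share a cell only if the cell is off the diagonal and unglued, and they cross it in different directions.

A *crossing family* is a set of edge-disjoint paths from $s_{a_i}$ to $t_{b_i}$, $i=1,2,\dots$, such that
$$a_1<a_2<\cdots,\qquad b_1<b_2<\cdots,\qquad b_i\le a_i\ \text{ for all } i.$$
Monotone lattice paths with no common cell keep their relative order, so any two paths of a crossing family share a cell. Let $f(H)$ be the largest size of a crossing family. It follows that
$$f(H)=1\quad\text{if $H$ is complete.}\tag{2.1}$$

### 2.2. Sharing the nodes.

Put $r=k^2B$ and $\Gamma=\mathbb Z_{4kr}\times\mathbb Z_{4kr^2}$. For $j\in[r]$, let $u_j=(j,j^2)\in\Gamma$. The instance $I(H,B)$ is defined as follows.

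- Its nodes are the pairs $(v,z)$, where $v$ is a node of $R(H)$ and $z\in\Gamma$.
- For each edge $(v,v')$ of $R(H)$, each $z\in\Gamma$, and each $j\in[r]$, there is an edge with *label* $j$ from $(v,z)$ to $(v',z+u_j)$.
- For each $z\in\Gamma$, $j\in[r]$, and $a\in[k]$, there are $k$ packets from $(s_a,z)$ to $(t_a,z+4ku_j)$.

The network is leveled and has maximum degree at most $3r$. Since $|\Gamma|=16k^2r^3$, we have $n\le(3r)^6$. The use of vectors in convex position to force routes follows Hesse [12] and Coppersmith and Elkin [6]. The count of the packets that never wait is in the spirit of [4].

LEMMA 2.3. *Let $\chi(H)$ be the chromatic number of $H$. The instance $I(H,B)$ satisfies*
$$OPT\le10k,\qquad OPT_0\le(\chi(H)+4)k,\qquad OPT_B\ge\frac{k^2}{f(H)+5}.$$

*Proof.* For each $(z,j)$, the nodes $(v,z+\mathrm{level}(v)\,u_j)$ and the edges of label $j$ between them form a *copy* of $R(H)$. These $r|\Gamma|$ copies are edge-disjoint. Each has $k^2$ packets of its own, $k$ for each wire.

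No packet can leave its copy. Indeed, a route for a packet of copy $(z,j)$ has $4k$ edges, and their labels $j_1,\dots,j_{4k}$ satisfy
$$\sum_i j_i\equiv4kj\pmod{4kr},\qquad\sum_i j_i^2\equiv4kj^2\pmod{4kr^2}.$$
In each congruence both sides are positive and at most the modulus, so both congruences are equalities. Hence $\sum_i(j_i-j)^2=0$.

For the two upper bounds, send every packet along its wire. Let the $i$th packet of a wire cross edge number $x$ in step $2(i+x)-1$ or $2(i+x)$, with the two wires of a glued edge making different choices. This gives $OPT\le10k$.

Next, color $H$ properly. Start the packets of each wire of color $c$ in steps $(c-1)k+1,\dots,ck$, and never let them wait. Packets with different starting steps never cross the same level in the same step, and packets with the same starting step are on edge-disjoint wires. This gives the bound on $OPT_0$.

Finally, take any schedule of memory $B$ and length $T$. There are at most $5k^2|\Gamma|$ nodes, so at most $5k^2|\Gamma|BT=5r|\Gamma|T$ packets ever wait. Consider the packets of one copy that start in a given step and never wait. They cross each level simultaneously, so their paths are edge-disjoint. In particular their sources are distinct, and the paths form a crossing family with $b_i=a_i$. Hence at most $r|\Gamma|Tf(H)$ packets never wait. Counting all the packets gives $r|\Gamma|k^2\le r|\Gamma|T(f(H)+5)$. ∎

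*Proof of Theorem 2.1.* Let $H$ be complete on $k=\lfloor\sqrt{\Delta/(3B)}\rfloor$ vertices, so that $3r\le\Delta$. By (2.1) and Lemma 2.3, $OPT_B/OPT\ge k/60$. Also $k\ge\frac12\sqrt{\Delta/(3B)}$, and the theorem follows. ∎

*Remark.* The proof uses only the total number of packets that wait. The bound therefore survives even if all the nodes of the network pool their memory.

### 2.3. Hardness of approximation.

If packets had to follow their wires, a set that travels together without waiting would have size at most the independence number $\alpha(H)$. But packets may change wires at glued edges. Chalermsook, Laekhanukit, and Nanongkai [5] overcame the same difficulty for edge-disjoint paths by taking graph products before applying the reduction. The next lemma is essentially their product inequality; we prove the form that we need.

Let $F$ and $H$ be graphs on $[m]$ and $[h]$. The *lexicographic product* $F[H]$ has vertex set $[mh]$, divided into $m$ consecutive *bundles* of size $h$. Each bundle induces a copy of $H$, in the same order. Two bundles $u,v$ are completely joined if $uv$ is an edge of $F$, and are otherwise not joined.

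LEMMA 2.4 (cf. [5]). $f(F[H])\le\alpha(F)f(H)+m^2$.

*Proof.* For $v\le u$, let *block* $(u,v)$ consist of the cells with row in bundle $u$ and column in bundle $v$. Each diagonal block is a copy of the array of $H$. An off-diagonal block is *solid* if $uv$ is an edge of $F$, and *open* otherwise. Paths go straight through open blocks.

In a solid block, edge-disjoint paths share no cell. Order their entry points up the left side and then rightward along the top. Order their exit points rightward along the bottom and then up the right side. These two orders of the paths agree.

Fix a crossing family. Call one of its paths *central* if it visits a diagonal block.

We first count the central paths. Suppose a path from $s_a$ to $t_b$ visits a cell $(x,y)$ of block $(u,u)$. Then $y\le b\le a\le x$, so $a$ and $b$ lie in bundle $u$. The path therefore crosses the blocks $(u,1),\dots,(u,u-1)$ from left to right, and the blocks $(u+1,u),\dots,(m,u)$ from top to bottom.

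The central paths of bundle $u$ share no cell in these off-diagonal blocks. So they enter block $(u,u)$ in the order of their sources and leave it in the order of their sinks. Each has exit column at most $b$ and entry row at least $a\ge b$. Their portions in block $(u,u)$ thus give a crossing family of $R(H)$, and there are at most $f(H)$ of them.

If $u>v$ are adjacent in $F$, then central paths of bundles $u$ and $v$ would cross each other in the solid block $(u,v)$. This is impossible, so there are at most $\alpha(F)f(H)$ central paths.

Let $Q_1,\dots,Q_s$ be the remaining paths, ordered by source. Call two of them *companions* at a block if they enter it through the same side and no other $Q_j$ enters between them. Companions share no cell in that block. If they also leave through the same side, then no $Q_j$ leaves between them, so they are companions at their next block, if there is one.

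Suppose the sources of $Q_i$ and $Q_{i+1}$ lie in one bundle. Then these paths are companions at their first block. Since they must share a cell somewhere, there is a block that they enter as companions and leave through different sides. This block is solid. By the agreement of the two orders, one of the paths is the last $Q_j$ to leave through the bottom, and the other is the first to leave through the right side. So the block determines $i$.

There are $\binom m2$ off-diagonal blocks, and the source bundle changes for at most $m-1$ values of $i$. Hence $s\le m+\binom m2\le m^2$. ∎

We use the following gap theorem, proved by Feige and Kilian under randomized reductions and derandomized by Zuckerman.

THEOREM 2.5 (see [9, 19]). *For every $\delta>0$, it is NP-hard to distinguish $m$-vertex graphs $F$ with $\chi(F)\le m^\delta$ from those with $\alpha(F)\le m^\delta$.*

*Proof of Theorem 2.2.* Fix a rational $\delta>0$ and an integer $q$ with $2\delta+2/q\le\epsilon$. Let $F^0$ be a single vertex and $F^i=F[F^{i-1}]$. Take $H=F^q$, which has $k=m^q$ vertices. Then $\chi(H)\le\chi(F)^q$, and Lemma 2.4 gives $f(H)\le(1+qm^2)\alpha(F)^q$ by induction.

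Construct $I(H,B)$, and put $\Delta=3k^2B$ and $T=\lfloor5k^{1+\delta}\rfloor$. This takes polynomial time. If $\chi(F)\le m^\delta$, then $OPT_0\le T$ by Lemma 2.3. If $\alpha(F)\le m^\delta$, the same lemma gives
$$OPT_B\ \ge\ \frac{k^2}{7qm^2k^\delta}\ \ge\ \frac{k^{1-\epsilon}}{35q}\,T.$$
For large $m$, this exceeds $(3k^2)^{1/2-\epsilon}T=(\Delta/B)^{1/2-\epsilon}T$. For the last assertion of the theorem, take $B=\lceil k^{2\gamma/(1-\gamma)}\rceil$. ∎

### 2.4. Extension to undirected networks.

If $R(H)$ were undirected, a packet could take a short detour in place of a wait. Large girth rules this out, at the cost of a slightly weaker bound and a much larger network.

THEOREM 2.6. *If $\beta=\Delta/B$ is at least a suitable absolute constant, there is an undirected instance of maximum degree at most $\Delta$ with $OPT_B=\Omega(\sqrt{\beta/\ln\beta})\cdot OPT$.*

*Proof.* Let $k=\lceil\sqrt{\beta\ln\beta}\,\rceil$, $g=k^2+4k$, and $r=\lfloor\Delta/3\rfloor$. By Bollobás [1], there is a graph $H$, on $M$ vertices say, with maximum degree at most $k$, girth greater than $g$, and $\alpha(H)=O(M\ln k/k)$. The implied constant is absolute.

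Color the edges of $H$ properly with colors from $[2k-1]$. Take an undirected wire of $4k$ edges for each vertex. For each edge $ab$ of color $c$, glue wires $a$ and $b$ at edge number $2c$, as before. The resulting graph $R'$ has maximum degree at most three and at most $5kM$ nodes. Any set of at most $g$ wires is glued in the pattern of a forest, so its union is a forest. Hence $R'$ has girth greater than $g$.

Biregular bipartite graphs exist with any two prescribed degrees of at least two and arbitrarily large girth [10]. Take one with left degree $|V(R')|$, right degree $r$, and girth greater than $2g$. For each left vertex, take a copy of $R'$ and assign its nodes bijectively to the neighbors of that vertex. Merge the nodes assigned to the same right vertex.

Any set of at most $g$ copies is joined at single nodes in the pattern of a forest. So the resulting network still has girth greater than $g$. Its maximum degree is at most $\Delta$, and it has at most $5kM/r$ nodes per copy.

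Put $k$ packets on each wire of each copy. As in Lemma 2.3, $OPT\le10k$. Consider a schedule of memory $B$ and length $T$; if $T>k^2$ there is nothing to prove. Otherwise every packet follows its wire, since a different path would close a cycle of length at most $T+4k\le g$. The packets of a copy that start together and never wait then correspond to an independent set of $H$. Counting packets per copy gives
$$Mk\le\alpha(H)\,T+5kMBT/r.$$
Both $(\ln k)/k$ and $kB/r$ are $O(\sqrt{(\ln\beta)/\beta})$, so $T=\Omega(k\sqrt{\beta/\ln\beta})$. ∎

*Remark.* This proof needs the routes to be paths. Packets that may bounce back and forth can use the edges themselves as storage; see [3]. The networks of Theorems 2.1 and 2.2 are acyclic, so the issue does not arise there.

## 3. Matching the lower bounds.

THEOREM 3.1. *Given simple paths of congestion $C$ and dilation $D$, and an integer $1\le B\le\Delta$, we can find in expected polynomial time a schedule of memory $B$ along these paths whose length is*

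(i) *$O(C\sqrt{\Delta/B}+D)$, if the network is leveled;*

(ii) *$O(C\sqrt{\Delta/B}+D\log n)$, if the network is arbitrary and $B\ge\lg n$.*

Srinivasan and Teo [18, sections 2.1–2.3] find paths with $C,D\le4\,OPT$ in polynomial time. So Theorem 3.1 implies statements (c) and (d) of the introduction.

We may take $\Delta$ to be the larger of $B$ and the actual maximum degree. Throughout this section, $k=\lceil\sqrt{\Delta/B}\,\rceil$. Part (i) is proved in sections 3.1 and 3.2, and part (ii) in section 3.3.

### 3.1. Slowly varying delays.

We need two standard tools. First, if $X$ is a sum of independent indicators with mean at most $\mu$, then $\Pr(X>(1+\eta)\mu)\le\exp(-\eta^2\mu/3)$ for $0\le\eta\le1$, and $\Pr(X\ge i)\le\mu^i$ for integers $i\ge1$. The second tool is the constructive local lemma.

THEOREM 3.2 (see [15]). *Suppose that finitely many events are determined by independent random variables, that each has probability at most $p$, and that each shares variables with at most $d$ events, itself included. If $3pd\le1$, then an assignment avoiding all the events can be found with an expected number of resamplings linear in the number of events.*

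The next lemma uses the successive refinement of [14, 16]. The difference is that we count the other packets near a given *packet*, rather than the packets on a given edge. This keeps the dependencies independent of $k$.

LEMMA 3.3. *For every integer $\Lambda\ge1$ there is a constant $c$ such that the following holds. Let each packet $P$ have an integer $b_P$ and a finite interval $J_P$ of integers. For each $j$, let $G_j$ be a graph on $\{P:j\in J_P\}$ of maximum degree at most $A$, where $A\ge1$. Then we can find, in expected polynomial time, rationals $Y_P(j)$ for $j\in J_P$ such that*

(a) *$b_P\le Y_P(j)\le b_P+cA$;*

(b) *$|Y_P(j+1)-Y_P(j)|\le1$;*

(c) *for all $P$ and $j$, at most $40$ neighbors $Q$ of $P$ in $G_j$ have $|Y_Q(j)-Y_P(j)|\le\Lambda$.*

*Proof.* Let $w_*$ be an integer that is sufficiently large in terms of $\Lambda$, and put $\delta=w_*^{-1/4}$. Define scales $w_0=\max\{w_*,\lceil A/\delta\rceil\}$ and $w_{i+1}=\lceil\sqrt{w_i}\,\rceil$, stopping at the first $w_s\le w_*^2$. All the scales are at least $w_*$.

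The *gaps* of $(P,j)$ are the numbers $Y_Q(j)-Y_P(j)$, one for each neighbor $Q$ of $P$ in $G_j$. Call $Y$ *$(w,\theta)$-sparse* if, for every $(P,j)$, each interval $[z,z+w)\subseteq[-4w,4w]$ contains at most $\theta w$ gaps. We start from $Y_P(j)=b_P$, which is $(w_0,\delta)$-sparse, and perturb it once at each scale.

*The perturbation.* Suppose $Y$ is $(w,\theta)$-sparse, with $\delta\le\theta\le2\delta$. Let $\phi(x)=\max\{0,\min\{1,2-|x|\}\}$. Choose independent $U_{P,i}$ uniformly from $\{0,\dots,w-1\}$, and add to $Y_P(j)$ the quantity
$$X_P(j)=\sum_{i\in\mathbb Z}U_{P,i}\,\phi(j/w^2-i).$$
The integer translates of $\phi$ sum to $3$, and between consecutive integers just one of them rises and one falls. Hence
$$0\le X_P(j)<3w,\qquad|X_P(j+1)-X_P(j)|\le1/w.\tag{3.1}$$

Fix $(P,j)$ and condition on $X_P(j)=x$. Some translate of $\phi$ equals $1$ at $j/w^2$. So every $X_Q(j)$ is distributed as $U+V$, where $U$ is uniform on $\{0,\dots,w-1\}$, and $V\in[0,2w)$ is independent of $U$ and has a law that does not depend on $Q$.

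Consider a unit interval $[z,z+1)\subseteq[-w,w]$. Given $V$, an old gap moves into it with probability $1/w$ if the old gap lies in
$$[z+1-w+x-V,\ z+1+x-V)\subseteq[-4w,4w],$$
and with probability $0$ otherwise. So the expected number of new gaps in the unit interval is at most $\theta$. Therefore, for a half-open interval $I\subseteq[-w,w]$ of integer length, the number of new gaps in $I$ is conditionally a sum of independent indicators with mean at most $\theta|I|$.

We will have one bad event for each $(P,j)$, determined by its new gaps in $[-w,w]$. By (3.1), only neighbors whose old gap has absolute value below $4w$ are relevant to it. Relevance is symmetric, and there are at most $8\theta w\le w$ relevant neighbors. The events for $(P,j)$ and $(P',j')$ can share a variable only if $|j-j'|<4w^2$ and they involve a common packet. So we may take $d=w^5\ge8w^2(w+1)^2$ in Theorem 3.2.

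*Case I: $w=w_i$ with $i<s$.* Put $w'=w_{i+1}$ and $\eta=(w')^{-1/4}\le\delta$. The bad event is that some interval $[z,z+w'+1)$, with $z$ an integer and $|z|\le4w'$, contains more than $(1+\eta)\theta(w'+1)$ new gaps. These intervals lie in $[-w,w]$, so
$$p\le9w'\exp\big(-(w')^{1/4}/3\big).$$
Since $d\le(w')^{10}$ and $w'\ge w_*$, we have $3pd\le1$. Avoiding all the bad events makes $Y$ $(w',\theta')$-sparse, where $\theta'=\theta(1+\eta)(1+1/w')$. The scales decrease at least geometrically and are all at least $w_*$, so the product of these factors over all scales is at most $2$. This maintains $\theta\le2\delta$.

*Case II: $w=w_s$.* The bad event is that at least $41$ new gaps lie in $[-\Lambda,\Lambda+1)$. Now $p\le(2\delta(2\Lambda+1))^{41}$ and $d\le w_*^{10}=\delta^{-40}$. So $3pd\le1$ when $w_*$ is large, and avoiding the bad events gives (c).

Summing (3.1) over the scales gives (a) and (b). ∎

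### 3.2. Leveled networks.

*Proof of Theorem 3.1*(i). Let $\lambda(e)$ be the level of the head of edge $e$. Divide the levels into *runs* of $k$ consecutive levels, and the runs into consecutively numbered *stages* of $41$ runs each. An edge belongs to the run and the stage of $\lambda(e)$. Extend every path at both ends by private dummy edges, so that it consists of whole stages. This adds at most $82k$ edges to a path. The dummy edges are discarded at the end.

At each node, divide the incoming edges into at most $B$ groups of at most $k^2$ edges. Give each group one *slot* of memory, to be used by packets arriving along its edges. Each dummy edge has a private fictitious slot.

For each packet and each run on its path, we choose one of its $k$ edges in that run as a *candidate*. Choosing each edge to the extent $1/k$ puts a load of at most $k^2C/k=kC$ on each slot. By the integrality of bipartite flows, we can find an integral choice in which each slot has at most $kC$ candidates.

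Let $J_P$ be the set of stages on the path of $P$. Join $P$ and $Q$ in $G_j$ if they share an edge in stage $j$, or have candidates in stage $j$ with the same slot. The degrees are at most $A=82kC$. Let
$$b_P=1-\lambda(\text{first edge of the extended path})-162\min J_P,$$
and apply Lemma 3.3 with $\Lambda=324$. Call $P$ and $Q$ *close in stage $j$* if they are adjacent in $G_j$ and $|Y_P(j)-Y_Q(j)|\le324$. Each packet is close to at most $40$ others in each stage. Two greedy colorings now complete the schedule.

First, in each stage, color the packets with $41$ colors so that close packets differ. The *stop* of a packet of color $i$ is its candidate in the $i$th run of the stage. The stops cut each path into *legs*. Leg $j$ ends with the stop of stage $j$, and a final leg, possibly empty, has index $\max J_P+1$. For that index put $Y_P(\max J_P+1)=Y_P(\max J_P)$. Every edge of stage $j$ lies in leg $j$ or leg $j+1$.

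Second, whenever $P$ and $Q$ are close in stage $j$, join legs $j$ and $j+1$ of $P$ to legs $j$ and $j+1$ of $Q$. Each leg is joined to at most $160$ others. Assign residues modulo $161$ to the legs so that joined legs differ. Let $y_P(j)$ be the integer that has the residue of leg $j$ of $P$ and lies in
$$[\,Y_P(j)+162j,\ \ Y_P(j)+162j+161\,).$$
By Lemma 3.3(b),
$$Y_P(j)+162j\ \le\ y_P(j)\ <\ y_P(j+1)\ <\ Y_P(j)+162j+324.\tag{3.2}$$

Let $P$ cross each edge $e$ of leg $j$ in step $\lambda(e)+y_P(j)$. These steps increase along the path. By Lemma 3.3(a) and the choice of $b_P$, they lie between $1$ and $O(kC+D)$. The packet waits only after its stops. After the stop $e$ of stage $j$, it waits in the steps $\lambda(e)+z$ with $y_P(j)<z\le y_P(j+1)$.

Suppose two packets cross an edge of stage $j$ in the same step. They are adjacent in $G_j$, and hence close by (3.2). But then their legs have different residues, which is a contradiction.

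Suppose two packets wait in the same slot in the same step. Their stops enter the same node, and so lie in the same run of some stage $j$. Again the packets are adjacent in $G_j$ and close by (3.2). But close packets stop in different runs. So each slot holds at most one packet at a time, and the schedule has memory $B$. ∎

### 3.3. Arbitrary networks.

In a general network, two paths can share edges at many different relative offsets, so avoiding one collision may cause another. We handle this by resolving collisions with a rule that is a *bijection* on configurations. A uniformly random configuration then stays uniformly random, and it is enough to count configurations.

The rule is a discrete form of preemptive last-in first-out service, whose product-form equilibrium is classical [13]. El Gamal, Mammen, Prabhakar, and Shah [7] used that discipline to construct slotted schedules with small mean delay. The argument below does not rely on these results.

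Put $\ell=\lceil\lg n\rceil$, $L=2^{10}kC+\ell$, and $\rho=C/L\le2^{-10}/k$. Give each packet a circular *track*, consisting of the edges of its path followed by $L$ private positions. Every edge of the network has one *stack*, and so does every private position. A *configuration* puts each packet in a stack on its track, and specifies the order within each stack.

In the *turn* of packet $P$, if $P$ is on top of its stack, it moves to the top of the next stack on its track; otherwise nothing happens. This is a bijection on configurations: its inverse is the same rule with "previous" in place of "next." A *round* consists of the turns of packets $1,\dots,K$ in order.

LEMMA 3.4. *During a complete visit to a stack, a packet is on top at the end of exactly one round. During part of a visit, it is on top at the end of at most one round.*

*Proof.* Write time as the periodic sequence $1,\dots,K,*,1,\dots,K,*,\dots$, where $*$ marks the end of a round. Consider the symbols that begin while $P$ is on top. If $Q$ lands on $P$, it does so in a turn of $Q$. Then $P$ is uncovered exactly when $Q$ leaves, which is again in a turn of $Q$. So the symbols under consideration follow the cyclic order with no omissions. They start just after the symbol $P$, and they end at its next occurrence, when $P$ leaves. Exactly one of them is $*$. ∎

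LEMMA 3.5. *Let $B\ge\lg n$. In a uniformly random configuration, let $h_e$ be the height of the stack of edge $e$.*

(a) *For each node $v$, the probability that $\sum_{e\ni v}\max\{h_e-1,0\}\ge B$ is at most $n^{-8}$.*

(b) *For each edge $e$, the probability that at least $\ell$ packets are at $e$ or within $\ell-1$ positions before $e$ on their tracks is at most $n^{-5}$.*

*Proof.* Let $Z(X)$ be the number of configurations of the packets outside a set $X$. The packets of $X$ can always be added at private positions, so
$$Z(X)/Z(\emptyset)\le L^{-|X|}.\tag{3.3}$$

(a) A stack of height $m$ can be filled in at most $C^m$ ways. By (3.3), the probability that some given edges $e$ have given heights $m_e$ is at most $\prod_e\rho^{m_e}$. Sum this over the possible sets of edges at $v$ with height at least two, and over their heights. With $z=2^9$, so that $z\rho\le1/2$, the probability in question is at most
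$$z^{-B}\Big(1+\sum_{m\ge2}\rho^mz^{m-1}\Big)^{\Delta}\le z^{-B}\exp(2z\rho^2\Delta)\le2^{-9B}\exp(B/2^{10})\le n^{-8}.$$

(b) There are at most $C\ell$ relevant pairs of a packet and a position. Let $c_\sigma\le C$ of them refer to stack $\sigma$. Fix $\ell$ such pairs, with distinct packets, and let $m_\sigma$ of these refer to $\sigma$.

If $m_\sigma\ge1$ and $\sigma$ holds $x$ further packets, then its contents can be chosen in at most $C^x(m_\sigma+x)!/x!$ ways. Also, for $m\ge1$,
$$\sum_{x\ge0}\rho^x\,\frac{(m+x)!}{x!}=\frac{m!}{(1-\rho)^{m+1}}\le4^m\,m!.$$
By (3.3), the fixed pairs all occur with probability at most $(4/L)^\ell\prod_\sigma m_\sigma!$.

For given numbers $m_\sigma$, there are at most $\prod_\sigma c_\sigma^{m_\sigma}/m_\sigma!$ ways to fix the pairs. So the probability in question is at most
$$\sum_{\sum m_\sigma=\ell}\ \prod_\sigma\Big(\frac{4c_\sigma}{L}\Big)^{m_\sigma}\le(8\rho)^\ell\prod_\sigma\Big(1-\frac{c_\sigma}{2C}\Big)^{-1}\le(8\rho)^\ell\exp\Big(\sum_\sigma\frac{c_\sigma}{C}\Big)\le(22\rho)^\ell\le n^{-5}.\quad∎$$

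*Proof of Theorem 3.1*(ii). We may assume that $n$ is larger than any given constant, since otherwise the packets can be sent one at a time. Start from a uniformly random configuration, and let $T=L+2\ell D$. The configuration at the end of each round is uniform, and $T=O(n^2)$. So with probability $1-O(n^{-2})$, no event of Lemma 3.5 occurs at the end of any of the first $T$ rounds. Assume this is the case.

For $\tau\le T$, no edge stack is nonempty at the ends of all the rounds $\tau,\dots,\tau+\ell-1$. Otherwise, by Lemma 3.4, its top packets at these times would belong to $\ell$ different visits. They would be different packets, because a return takes at least $L\ge\ell$ rounds. A packet moves at most one position per round, so the event of Lemma 3.5(b) would hold at the end of round $\tau$.

Thus a packet spends at most $\ell$ rounds at an edge, and one round at a private position. Wherever it starts, it makes a complete traversal of its path within $T$ rounds. Select one such traversal for each packet. Let the packet cross $e$ in step $\tau$ if, in this traversal, it is on top of the stack of $e$ at the end of round $\tau$. By Lemma 3.4, this gives each edge of the path exactly one step, and the steps increase. No two packets cross an edge in the same step.

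A packet that waits at $v$ in step $\tau$ is, at the end of round $\tau$, below the top of the stack of an edge incident to $v$. Since the event of Lemma 3.5(a) does not occur, the schedule has memory $B$. Its length is at most $T=O(kC+D\log n)$.

It remains to sample the initial configuration. It suffices to sample the positions with probability proportional to $\prod_e h_e!$, and then order each stack uniformly at random. Use the Markov chain that picks a random packet and resamples its position given the others. Each position on its track has weight one plus the number of other packets there, so the total weight is at least $L$.

Moving one packet changes the weights of two stacks by one each. Each such change affects at most $C$ other packets, and alters the conditional law of each by at most $1/L$ in total variation. So two states that differ in one packet can be coupled to have expected Hamming distance at most $1-(1-2\rho)/K$ after one update. By path coupling [2], $O(K\log n)$ updates bring the chain within total variation distance $1/4$ of the required law.

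Each trial therefore succeeds with probability at least $1/2$. We check the resulting schedule and repeat if necessary. ∎

## 4. Conclusion.

The constant-factor guarantee of Srinivasan and Teo needs switch memory proportional to the degree. With memory $B$, the worst-case loss in routing time is $\Theta(\sqrt{\Delta/B})$ in leveled networks, and it is NP-hard to improve the exponent even against the optimum for memory $B$. The same upper bound holds in arbitrary networks when $\lg n\le B\le\Delta/\lg^2n$.

We have not shown that the factor $O(\sqrt{\Delta/B})$ is attainable in arbitrary networks outside this range; the case of constant $B$ is the most interesting. For undirected networks, we do not know whether the logarithm in Theorem 2.6 is needed. Finally, the constant in Theorem 3.1(i) is very large, and a practical algorithm for small $B$ would be useful.
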